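\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\bf How Many Null Draws Does Weak Signal Inclusion Need?\\[4pt]
\large A Logarithmic Threshold for Randomly Located Signals\\ Under Unknown Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jeng and Hu showed that the false negative proportion of a threshold rule can be tuned to a prescribed level when $r>\min\{\gamma,2\gamma-\eta\}$. Here $p^{-\gamma}$ is the proportion of signals among $p$ Gaussian statistics, $\sqrt{2r\log p}$ is a lower bound on the signal means, and $p^{-\eta}$ is the mean absolute correlation. Their implementation takes as input $N$ draws from the joint null distribution. We determine how far this condition can be improved by any threshold rule with the same input. We assume that the signals are randomly located, that the correlation matrix is unknown with $\eta<1$, and that the null draws reproduce the law of the noise coordinates. Correlations that involve a signal are unrestricted. If $N=o(\log p)$, the boundary of Jeng and Hu cannot be lowered. If $N/\log p\to\infty$, the exact boundary is $r=2\gamma-1$, whatever the value of $\eta$. At every point with $r>0$ strictly between the two boundaries, order $\log p$ draws are necessary and sufficient. For signals that are simply added to the noise, sufficiency holds unchanged and necessity is proved on a smaller region. The constants in front of $\log p$ are not sharp.
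\end{abstract}

\section{Introduction}

A screening study has to pass most of the true signals to its next stage without passing more variables than it must. When the signals are weak, the right cutoff lies where noise variables far outnumber signals. Finding it requires an accurate count of the noise above each candidate cutoff, and correlation makes that count erratic.

\citet{JH} quantified this effect. Suppose that a proportion $p^{-\gamma}$ of $p$ Gaussian statistics have means at least $\sqrt{2r\log p}$, and that the mean absolute correlation is $p^{-\eta}$. Their dual control method brings the false negative proportion (FNP) to a chosen level, with an essentially maximal threshold, provided that
\begin{equation}\label{eq:JH}
r>r_\eta(\gamma):=\min\{\gamma,\,2\gamma-\eta\}.
\end{equation}
The later work of \citet{JHSL} has the same phase diagram. At $\eta=1$ the boundary is the line $2\gamma-1$ found by \citet{MR} for their estimator of the signal proportion under independence. For $\eta\le\gamma$ it is the classification boundary $r=\gamma$, so that no weak signals are covered.

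The implementation in \citet{JH} has an input that does not appear in \eqref{eq:JH}. It receives $N$ vectors drawn from the joint null distribution, obtained for instance by permutation. Following \citet{Jeng}, it reduces them to two quantiles. The draws also say something about which variables move together, although for $N\ll p$ they are far too few to estimate an unstructured correlation matrix in operator norm. A lower bound that ignores them therefore does not settle whether \eqref{eq:JH} can be improved.

In this paper, we settle the question for randomly located signals, which is the design of the simulations in \citet{JH}. As in the proof of their Theorem 2.1, only the correlations among noise variables are constrained. The answer changes at $N\asymp\log p$. Below that order, no rule improves on \eqref{eq:JH}. Above it, $\eta$ disappears from the phase diagram: every correlation matrix can be handled down to $r=2\gamma-1$, and no number of draws goes further. The examples that match these two boundaries exactly let the signals share a common factor. For purely additive signals we prove the same logarithmic threshold on a smaller region.

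Earlier methods that exploit dependence use much more information about it. \citet{HJ} improve on higher criticism \citep{DJ} when the covariance is structured and is known or accurately estimated. \citet{FH} estimate the false discovery proportion through an estimated factor structure, and \citet{BJ} use a principal factor approximation to estimate the signal proportion. \citet{KG} find minimax detection rates for specified correlation models. The closest question to ours is that of \citet{MaR}, who determine the size of a null training sample needed for false discovery rate control. Their sample is used to learn an unknown marginal distribution. Here the marginals are known and the dependence is not. We know of no earlier lower bound for FNP control that allows a growing number of joint null draws, nor of a method that reaches $2\gamma-1$ for all correlation matrices from $O(\log p)$ draws.

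The proofs borrow several tools. The lower bound uses moment matching for Gaussian mixtures \citep{CL,WY}, bases of maximal volume \citep{AK}, and a leave-one-out count familiar from geometric sampling \citep{GW}. The upper bound uses penalized Cholesky regressions \citep{HLPL} and a pigeonhole argument over scales, as in the Hilbert space regularity lemma of \citet{LS}. It also uses the observation that correlation distorts a histogram mainly through its low-order Hermite components \citep{Efron,Sch,SS}.

\section{Method and Theory}

Let $I_1\subset\{1,\dots,p\}$ be the set of signals, $I_0$ its complement, and $s=|I_1|$. For a $p\times p$ matrix, let $\|\cdot\|_1$ be the sum of the absolute entries, and put $\bar\rho(\Sigma)=\|\Sigma\|_1/p^2$. We observe test statistics $Z\in\mathbb R^p$ and null draws $W_1,\dots,W_N\in\mathbb R^p$. For $\gamma\in(0,1)$, $\eta\in[0,1)$ and $r>0$, the class $\cP(\gamma,\eta,r)$ consists of the laws with the following properties.
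\begin{itemize}
\item[(M1)] Each index belongs to $I_1$ independently with probability $\pi=p^{-\gamma}$.
\item[(M2)] $W_1,\dots,W_N$ are i.i.d.\ $N_p(0,\Sigma)$ and independent of $(Z,I_1)$, where $\Sigma$ is a correlation matrix with $\bar\rho(\Sigma)\le p^{-\eta}$.
\item[(M3)] Given $I_1$, we have $Z\sim N_p(\mu,\Sigma^{I_1})$. Here $\mu_j=A_j1\{j\in I_1\}$ with $A_j\ge\sqrt{2r\log p}$, and $\Sigma^{I_1}$ is a correlation matrix that agrees with $\Sigma$ on $I_0\times I_0$.
\end{itemize}
The choice $\eta=0$ places no restriction on $\Sigma$. The \emph{additive} subclass $\cP_{\rm add}(\gamma,\eta,r)$ is defined by $\Sigma^{I_1}=\Sigma$. It arises, for example, from $n$ i.i.d.\ Gaussian observations with known variances, which an orthogonal transformation turns into $Z$ and $N=n-1$ null draws.

Write $\TP(t)=\sum_{j\in I_1}1\{Z_j>t\}$, $\FP(t)=\sum_{j\in I_0}1\{Z_j>t\}$ and $\FNP(t)=1-\TP(t)/s$. A \emph{rule} is a possibly randomized function $\hat t$ of $(Z,W_1,\dots,W_N)$, and it selects $\{j:Z_j\ge\hat t\}$. Fix a level $\beta\in(0,1)$ and define
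\[
E_\delta=\{\FNP(\hat t-)\le\beta+\delta,\quad \FNP(\hat t)\ge\beta-\delta\}.
\]
On this event the selected set meets the level up to $\delta$, and every higher threshold has FNP at least $\beta-\delta$. These are the two conclusions of Theorem 2.1 in \citet{JH}, except that we allow the slack $\delta$ in both. The slack strengthens our lower bounds. In our upper bounds it can be removed from the first inequality by running the rule at level $\beta-\delta_p$, with $\delta_p\to0$ slowly.

We say that dual control is \emph{attainable} on a class if some sequence of rules has $\inf_PP(E_\delta)\to1$ for every $\delta>0$. It is \emph{impossible} if $\sup_{\hat t}\inf_PP(E_\delta)\to0$ for every $0<\delta<\min\{\beta,1-\beta\}$. Rules may depend on $(\gamma,\eta,r)$, so they know $s$ up to a factor $1+o_P(1)$.

\subsection{The phase diagram with null draws}

\begin{theorem}\label{thm:main}
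Fix $\gamma\in(0,1)$, $\eta\in[0,1)$ and $r>0$, and consider the class $\cP(\gamma,\eta,r)$.
\begin{itemize}
\item[(a)] If $r>r_\eta(\gamma)$, dual control is attainable with $N=0$.
\item[(b)] If $2\gamma-1<r<r_\eta(\gamma)$, there are constants $c=c(\gamma,\eta,r)>0$ and $C=C(\gamma,r)<\infty$ such that dual control is impossible with $N\le c\log p$ and attainable with $N\ge C\log p$.
\item[(c)] If $r<2\gamma-1$, dual control is impossible for any $N$, even if $\Sigma=I_p$ is known.
\end{itemize}
\end{theorem}

Part (a) is due to \citet{JH}, and part (c) is a routine second moment calculation. We prove both for completeness. The new result is part (b), whose two halves are Theorems \ref{thm:lower} and \ref{thm:upper} below. Since $\eta<1$, its region is nonempty for every $\gamma\in(\eta/2,1)$. For instance, the factor model simulated in \citet{JH} has $\gamma=0.3$ and $\eta=0.23$. For the class with these parameters, \eqref{eq:JH} requires $r>0.3$, and order $\log p$ draws are necessary and sufficient for every $r\in(0,0.3)$.

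\subsection{A lower bound for few null draws}\label{sec:lower}

Put $r^{\rm add}_\eta(\gamma)=\min\{\gamma-\eta/2,\,(1-\sqrt{1-\gamma})^2\}$.

\begin{theorem}\label{thm:lower}
Fix $\eta\in[0,1)$ and $\gamma\in(\eta/2,1)$.
\begin{itemize}
\item[(i)] For every $r\in(0,r_\eta(\gamma))$ there is $c>0$ such that dual control is impossible on $\cP(\gamma,\eta,r)$ with $N\le c\log p$.
\item[(ii)] For every $r\in(0,r^{\rm add}_\eta(\gamma))$ there is $c>0$ such that dual control is impossible on $\cP_{\rm add}(\gamma,\eta,r)$ with $N\le c\log p$.
\item[(iii)] For every $c\in(0,\infty)$ there is $r>0$ such that dual control is impossible on $\cP_{\rm add}(\gamma,\eta,r)$ with $N\le c\log p$.
\end{itemize}
\end{theorem}

Part (iii), applied with $\eta/2<\gamma\le1/2$, shows that no fixed multiple of $\log p$ covers the whole region $r>(2\gamma-1)_+$, even for additive signals.

All three parts come from one example, a block model with a power law for the block sizes. Fix $\rho\in(0,1)$ and $\tau\in(0,1]$, and put
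\[
v_k=1/\max\{k,\sqrt{kp^\eta}\},\qquad k=1,\dots,p.
\]
Draw $u\sim N_p(\mathbf 1,(\log p)^{-2}I_p)$, and let $\mathcal U=[1/2,3/2]^p$. Given $u$, draw i.i.d.\ block labels $k(1),\dots,k(p)$ with probabilities proportional to $v_ku_k$ if $u\in\mathcal U$, and to $v_k$ otherwise.

Let $d=N+1$. Independently of the above and of each other, draw $I_1$ as in (M1), a scalar $g_0\sim N(0,1)$, and vectors $g_1,\dots,g_p,\zeta_1,\dots,\zeta_p\sim N_d(0,I_d)$. Set
\[
b=\sqrt{2(r/\rho)\log p}+\sqrt{1-\tau^2}\,g_0,
\]
and obtain $g_k'$ from $g_k$ by replacing its first coordinate $x$ with $b+\tau x$. The data on variable $j$ are
\begin{equation}\label{eq:example}
(Z_j,W_{1j},\dots,W_{Nj})=\sqrt{1-\rho}\,\zeta_j+\sqrt\rho\cdot
\begin{cases}g_{k(j)},&j\in I_0,\\ g'_{k(j)},&j\in I_1.\end{cases}
\end{equation}
Given the labels, $\Sigma$ has correlation $\rho$ within blocks and $0$ between them, and every signal statistic is $N(\sqrt{2r\log p},1)$. The model is additive when $\tau=1$.

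We show that the data in \eqref{eq:example} cannot be told apart from data with no signals. Given $u$ and the block centers, the $p$ rows are a sample from a Gaussian mixture in $\mathbb R^d$. To the accuracy that such a sample can resolve, the mixture is determined by its moments of degree $O(\log p)$. When $d$ is a small multiple of $\log p$, the number of these moments is a small power of $p$. The signals can then be imitated by a slight change in the block sizes, and this change is lost in the randomness of $u$.

\subsection{FNP control with logarithmically many null draws}\label{sec:upper}

\citet{JH} estimate $\TP(t)$ by subtracting the expected number of false positives from the number of exceedances. We subtract a data-dependent amount from each exceedance indicator. The null draws are used to split $Z_j$ into a predicted part and a residual, and we remove the low-order Hermite components of the indicator as a function of that residual.

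The method has one tuning parameter $\epsilon\in(0,1/2)$. Choose $\omega\in(0,1)$ with $\omega\log(1/\omega)+400\omega<\epsilon/5$, and define the constants
\[
\theta=e^{-12/\omega},\qquad \kappa=\theta\epsilon/1000,\qquad L=\lceil2/\kappa^2\rceil,\qquad \lambda_l=\kappa^22^{-l},\qquad C_\epsilon=C_0\lambda_L^{-4},
\]
where $C_0$ is a sufficiently large absolute constant. We use exactly $N=\lceil C_\epsilon\log p\rceil$ draws and discard any others. Let $\hat\Sigma=N^{-1}\sum_{a=1}^NW_aW_a^T$.

For each $j$ and $l=1,\dots,L$, let $b_j^{(l)}$ minimize
\begin{equation}\label{eq:lasso}
\tfrac12(e_j-b)^T\hat\Sigma(e_j-b)+\lambda_l\|b\|_1
\end{equation}
over vectors $b$ supported on $\{1,\dots,j-1\}$, where $e_j$ is the $j$th unit vector. A lasso problem with $N$ observations has a solution with at most $N$ nonzero entries \citep{Tib}, and we take such a solution. Let $l(j)$ minimize $\lambda_l\|b_j^{(l)}\|_1$ over $l$, and put $b_j=b_j^{(l(j))}$ and $a_j=e_j-b_j$. With auxiliary i.i.d.\ $N(0,1)$ variables $\zeta_j$, define
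\begin{equation}\label{eq:split}
U_j=b_j^TZ+\kappa\zeta_j,\qquad Y_j=Z_j-U_j,\qquad \hat\sigma_j^2=a_j^T\hat\Sigma a_j+\kappa^2.
\end{equation}

Let $H_0,H_1,\dots$ be the Hermite polynomials that are orthonormal for the standard normal density $\phi$, and let $K=\lceil\omega\log p\rceil$. For a Borel set $B$, put
\[
Q_B(y)=1\{|y|\le20\sqrt{\log p}\}\sum_{n=0}^KH_n(y)\int_BH_n\phi .
\]
For $t\ge t_\epsilon:=\sqrt{2\epsilon\log p}$, let $B_j(t)=((t-U_j)/\hat\sigma_j,\infty)$. Our estimator is
\begin{equation}\label{eq:TPhat}
\widehat\TP(t)=\sum_{j=1}^pT_j(t),\qquad
T_j(t)=1\{|U_j|\le(\log p)^{1/4}\}\big[1\{Z_j>t\}-Q_{B_j(t)}(Y_j/\hat\sigma_j)\big].
\end{equation}

\begin{proposition}\label{prop:TP}
Let $\Delta(t)=p^\epsilon(1+\sqrt p\,e^{-t^2/4})$, and fix $\gamma\in(0,1)$ and $r>0$. Uniformly over $\cP(\gamma,0,r)$,
\[
\sup_{t\ge t_\epsilon}\big(|\widehat\TP(t)-\TP(t)|-\Delta(t)\big)_+=o_P(s).
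\]
\end{proposition}

Up to a power of $t$, the term $\sqrt p\,e^{-t^2/4}$ is the standard deviation of $\FP(t)$ under independence. With this bound available for every $\Sigma$, we can estimate $s$ in the manner of \citet{MR} and choose the threshold in the manner of \citet{JH}:
\begin{equation}\label{eq:rule}
\hat s=\sup_{t\ge t_\epsilon}\{\widehat\TP(t)-\Delta(t)\},\qquad
\hat t=\sup\{t\ge t_\epsilon:\widehat\TP(t)\ge(1-\beta)\hat s\}.
\end{equation}
We set $\hat t=t_\epsilon$ if the last set is empty.

\begin{theorem}\label{thm:upper}
Fix $\epsilon\in(0,1/2)$, and suppose that at least $C_\epsilon\log p$ null draws are available. Let $0<\gamma<1-\epsilon$ and $r>\max\{\epsilon,\,2\gamma-1+2\epsilon\}$. Then, uniformly over $\cP(\gamma,0,r)$, the rule \eqref{eq:rule} satisfies $\hat s/s\to1$ in probability and $P(E_\delta)\to1$ for every $\delta>0$.
\end{theorem}

The rule does not use $\gamma$, $\eta$, $r$ or $s$. The matrix $\Sigma$ may be singular, and no sparsity or factor structure is assumed. In particular, the regressions \eqref{eq:lasso} need not estimate anything consistently. It is enough that they leave residual covariances below a small constant. Removing the Hermite components up to degree $K\asymp\log p$ then raises that constant to the power $K$, which makes it polynomially small in $p$. Constant entrywise accuracy in $\hat\Sigma$ is what order $\log p$ draws provide.

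\subsection{Computational algorithm}

The coefficients in \eqref{eq:TPhat} are explicit. With $\bar\Phi=1-\Phi$, the integral $\int_x^\infty H_n\phi$ equals $\bar\Phi(x)$ for $n=0$ and $\phi(x)H_{n-1}(x)/\sqrt n$ for $n\ge1$.

\begin{algorithm}[H]
\caption{Dual control with null draws}
\begin{algorithmic}[1]
\Statex {\bf Input:} statistics $Z$, null draws $W_1,\dots,W_N$, level $\beta$, tuning parameter $\epsilon$
\Statex {\bf Output:} the selected variables
\State Solve the $pL$ lasso problems \eqref{eq:lasso} on the null draws, and find $l(j)$ for each $j$
\State Split each $Z_j$ into $U_j$ and $Y_j$ by \eqref{eq:split}
\State Compute $\widehat\TP$ by \eqref{eq:TPhat}, and $\hat s$ and $\hat t$ by \eqref{eq:rule}
\State Return $\{j:Z_j\ge\hat t\}$
\end{algorithmic}
\end{algorithm}

\section{Conclusion and Discussion}

Under (M1)--(M3), the dependence term in the phase diagram of \citet{JH} is exactly the cost of not knowing the correlations. The whole cost remains with $o(\log p)$ null draws, and none of it remains when $N/\log p\to\infty$.

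The results have three limitations. First, they concern randomly located signals, and Theorem \ref{thm:upper} says nothing about signals that are aligned with the correlation structure. Second, on the additive subclass we have shown that order $\log p$ draws are necessary and sufficient only for $(2\gamma-1)_+<r<r_\eta^{\rm add}(\gamma)$. We do not claim that either end of this range is sharp. Indeed, with independent statistics and a common signal mean, the signal proportion can be estimated below the line $2\gamma-1$ \citep{CJL}. Third, the constant $C_\epsilon$ is far too large to guide practice, and we report no numerical study. Finding the exact boundary for $N\sim c\log p$, as a function of $c$, is an open problem.

\section{Appendix}

Throughout, $\ell=\log p$ and $p$ is sufficiently large. Constants $C$ may depend on the fixed parameters, but not on $p$ or $\Sigma$. We write $\Phi[B]=\int_B\phi$. We use the bound $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$ and the fact that $s/(p\pi)\to1$ in probability.

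\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

Let $\mathbb P_r$ be the law of the data in \eqref{eq:example}, averaged over all the random choices. Let $\mathbb P_\emptyset$ be the same law with $I_1$ replaced by the empty set; it does not depend on $r$. For a given value of $b$ and $X\sim N(0,1)$, define
\[
\Psi(\alpha)=\sup\{E\psi(b+\tau X):\ 0\le\psi\le1,\ E\psi(X)\le\alpha\}.
\]
Then $\Psi(1)=1$. Replacing $\psi$ by $\psi/M$ shows that $\Psi(M\alpha)\le M\Psi(\alpha)$ for $M\ge1$. The following lemma is proved in Section \ref{sec:hide}.

\begin{lemma}\label{lem:hide}
Let $0<r<\rho$ and $N\le c\ell$. Suppose that there are constants $q,\nu>0$ such that
\begin{equation}\label{eq:c1}
q\log\frac{q(1-\rho)}{e\rho(4c+17)}\ge6,\qquad q\log(1+c/q)+c\log(1+q/c)<\nu,
\end{equation}
and such that, for all large $p$ and all $|g_0|\le\ell^{1/4}$,
\begin{equation}\label{eq:c2}
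\max_{1\le n\le p}\pi\Psi(1/n)/v_n\le p^{-3\nu}.
\end{equation}
Then the total variation distance between $\mathbb P_r$ and $\mathbb P_\emptyset$ tends to $0$.
\end{lemma}

\emph{The example lies in the class.} We have
\[
(1-\eta)\ell-1\le\sum_kv_k\le1+\ell,\qquad \sum_kv_k^2\le p^{-\eta}(1+\ell).
\]
Each label probability is at most $3v_k/\sum_iv_i$. Hence
\[
E\bar\rho(\Sigma)\le\frac1p+\frac{9\sum_kv_k^2}{(\sum_kv_k)^2}=o(p^{-\eta}).
\]
With probability tending to one, the conditional law given the labels therefore belongs to $\cP(\gamma,\eta,r)$, and to $\cP_{\rm add}(\gamma,\eta,r)$ if $\tau=1$. We note that $\|\Sigma^{I_1}\|_1\le\|\Sigma\|_1+s^2=o_P(p^{2-\eta})$. Thus the correlation matrix of $Z$ itself also has mean absolute correlation at most $p^{-\eta}$ with probability tending to one.

\emph{Parameters for (i).} Take $\bar r\in(r,r_\eta(\gamma))$. Choose $\rho$ close to $1$ and $\tau$ close to $0$ so that $r'=\bar r/\{\rho(1-\tau^2)\}<r_\eta(\gamma)$. Consider the example with any intensity in $(0,\bar r]$. The density of $N(b,\tau^2)$ relative to $N(0,1)$ is at most
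\begin{equation}\label{eq:Lambda}
\Lambda=\tau^{-1}\exp\{b^2/(2-2\tau^2)\},
\end{equation}
and $\Lambda\le p^{r'+o(1)}$ when $|g_0|\le\ell^{1/4}$. Thus $\Psi(1/n)\le\min\{1,\Lambda/n\}$, and
\[
\pi\Psi(1/n)/v_n\le\pi\max\{\Lambda,\sqrt{\Lambda p^\eta}\}\le p^{-\gamma+\max\{r',(r'+\eta)/2\}+o(1)}.
\]
The exponent is negative, so \eqref{eq:c2} holds for some $\nu>0$. Choose $q$ so large that the first inequality in \eqref{eq:c1} holds for all $c\le1$. Then choose $c\le1$ so small that the second holds.

\emph{Parameters for (ii).} Take $\tau=1$, $\bar r\in(r,r_\eta^{\rm add}(\gamma))$, and $\rho$ with $r'=\bar r/\rho<r_\eta^{\rm add}(\gamma)$. For any intensity in $(0,\bar r]$ we have $0<b\le\sqrt{2r'\ell}$. The Cauchy--Schwarz inequality gives $\Psi(1/n)\le e^{b^2/2}n^{-1/2}$. The Neyman--Pearson lemma gives $\Psi(1/p)=\bar\Phi(\bar\Phi^{-1}(1/p)-b)$. Therefore, for $n\le p$,
\[
\pi\Psi(1/n)\sqrt{np^\eta}\le p^{-\gamma+\eta/2+r'},\qquad
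\pi\Psi(1/n)\,n\le\pi p\,\Psi(1/p)\le p^{1-\gamma-(1-\sqrt{r'})^2+o(1)}.
\]
Both exponents are negative, so \eqref{eq:c2} holds with $\nu$ depending only on $(\gamma,\eta,r')$. Choose $q$ and $c$ as before.

\emph{Parameters for (iii).} Take $\tau=1$, fix $r'\in(0,r_\eta^{\rm add}(\gamma))$, and let $\nu$ be as in (ii). Given $c$, choose $q$ so small that the second inequality in \eqref{eq:c1} holds. Then choose $\rho$ so small that the first holds. Put $\bar r=\rho r'$ and $r=\bar r/2$.

\emph{Conclusion.} In each case, fix distinct $r_1,\dots,r_M\in[r,\bar r]$, and let $\mathcal I_i$ be the closed interval with center $\sqrt{2r_i\ell}$ and radius $\ell^{1/4}$. These intervals are disjoint for large $p$. In the example with intensity $r_i$, Markov's inequality shows that a fraction $1-o_P(1)$ of the signal statistics lie in $\mathcal I_i$. For $\delta<\min\{\beta,1-\beta\}$, the probability of $E_\delta$ in that example is therefore at most
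\[
\mathbb P_{r_i}(\hat t\in\mathcal I_i)+o(1)=\mathbb P_\emptyset(\hat t\in\mathcal I_i)+o(1),
\]
uniformly over rules, by Lemma \ref{lem:hide}. For some $i$ this is at most $1/M+o(1)$. Up to probability $o(1)$, each example is a mixture of laws in the class with parameter $r$. Hence $\sup_{\hat t}\inf_PP(E_\delta)\le1/M+o(1)$, and $M$ is arbitrary. \qed

\subsection{Proof of Lemma \ref{lem:hide}}\label{sec:hide}

Since $P(|g_0|>\ell^{1/4})\to0$, we may fix $g_0$ with $|g_0|\le\ell^{1/4}$. All the bounds below are uniform in this value, and $|b|\le\sqrt{2\ell}$ because $r<\rho$.

Let $D=\lceil q\ell\rceil$. For $g\in\mathbb R^d$, let $\chi(g)\in\mathbb R^m$ list the monomials in $g$ of degree at most $D$, including the constant. By \eqref{eq:c1},
\[
m=\binom{D+d}{d}\le(1+d/D)^D(1+D/d)^d\le p^\nu.
\]
Say that points $x_i$ \emph{represent} $g$ if $\chi(g)=\sum_it_i\chi(x_i)$ for some real $t_i$ with $\sum_i|t_i|\le m$.

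\emph{Step 1. The shifted centers are represented by the original ones.}
Among any $n$ points, at most $m$ fail to be represented by the other $n-1$. To see this, choose from their images under $\chi$ a basis of their span that has maximal volume. By Cramer's rule, every other image is a combination of this basis with coefficients in $[-1,1]$. By exchangeability, a standard normal vector fails to be represented by $n-1$ independent copies with probability at most $m/n$.

Let $\psi(x)$ be this failure probability given that the first coordinate of the vector is $x$, so that $E\psi(X)\le m/n$. Let $n_k$ be the least $n\in\{1,\dots,p\}$ such that $\{g_i:i\le n,\ i\ne k\}$ represents $g_k'$, with $n_k=\infty$ if there is none. This set has at least $n-1$ points and is independent of $g_k'$. Hence
\begin{equation}\label{eq:nk}
P(n_k>n)\le E\psi(b+\tau X)\le m\Psi(1/n),\qquad 1\le n\le p.
\end{equation}
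If $n_k<\infty$, let $(t_{ik})_i$ be the coefficients of such a representation with least Euclidean norm, with $t_{ik}=0$ for $i=k$ and for $i>n_k$. If $n_k=\infty$, put $t_{ik}=0$ for all $i$.

\emph{Step 2. The change of block sizes is undetectable.}
Let $\pi'=\pi/(1-\pi)$ and define the $p\times p$ matrix $B$ by $B_{ik}=\pi't_{ik}v_k/v_i$. It is a function of $G=(g_1,\dots,g_p)$ and so is independent of $u$. The sequence $v_n$ is decreasing, and $1/v_{n'}\le2/v_n$ for $n'\le2n$. Splitting the range of $n_k$ at the powers of two and using \eqref{eq:nk} and \eqref{eq:c2}, we obtain
\[
\pi E\frac{1\{n_k\le p\}}{v_{n_k}}\le\frac{\pi}{v_1}+\sum_{n=1,2,4,\dots;\ n<p}\frac{2m\pi\Psi(1/n)}{v_n}\le C\ell mp^{-3\nu}.
\]
It follows that $E\|B\|_1\le C\ell m^2p^{-3\nu}\sum_kv_k\le C\ell^2p^{-\nu}$.

Put $u'=(I_p+B)u$. Given $G$ with $\|B\|_1\le1/2$, the Kullback--Leibler divergence of the law of $u'$ from that of $u$ is
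\[
\tfrac12\ell^2|B\mathbf 1|^2+\tfrac12\sum_{i,k}B_{ik}^2+\mathrm{tr}B-\log\det(I_p+B)\le C\ell^2\|B\|_1^2,
\]
where we expanded the logarithm and used $|\mathrm{tr}B^n|\le\|B\|_1^n$. By Pinsker's inequality,
\begin{equation}\label{eq:tvu}
E\,d_{TV}\big(\mathcal L(u'\mid G),\mathcal L(u)\big)\to0.
\end{equation}
Since $P(u\notin\mathcal U)\le2pe^{-\ell^2/8}$, both $u$ and $u'$ lie in $\mathcal U$ with probability tending to one.

\emph{Step 3. The change of block sizes imitates the signals.}
Let $\varphi_g$ be the density of $N_d(\sqrt\rho\,g,(1-\rho)I_d)$, and suppose that $u,u'\in\mathcal U$. Given $(G,u)$, the rows in \eqref{eq:example} are i.i.d.\ with density proportional to
\[
F=\sum_kv_ku_k(\varphi_{g_k}+\pi'\varphi_{g_k'}).
\]
With no signals and with $u'$ in place of $u$, they are i.i.d.\ with density proportional to
\[
F'=\sum_iv_iu_i'\varphi_{g_i}=\sum_kv_ku_k\Big(\varphi_{g_k}+\pi'\sum_it_{ik}\varphi_{g_i}\Big).
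\]

A chi-squared variable with $d$ degrees of freedom exceeds $2d+3x$ with probability at most $e^{-x}$ \citep[Lemma 1]{LM}. Take $x=2\ell$ and use $|g_k'|\le|g_k|+|b|$. With probability at least $1-1/p$, all the points $g_k$ and $g_k'$ then have squared norm at most $(4c+17)\ell$. For such a point $g$, put $z=\sqrt{\rho/(1-\rho)}\,g$. In terms of the product Hermite polynomials $H_\alpha$,
\[
\frac{\varphi_g(x)}{\varphi_0(x)}=\sum_{\alpha\in\mathbb N_0^d}\frac{z^\alpha}{\sqrt{\alpha!}}H_\alpha\Big(\frac{x}{\sqrt{1-\rho}}\Big).
\]
By \eqref{eq:c1}, the part with $|\alpha|>D$ has squared $L^2(\varphi_0)$ norm
\[
\sum_{n>D}\frac{|z|^{2n}}{n!}\le\Big(\frac{e|z|^2}{D}\Big)^D\le p^{-6}.
\]
If $n_k<\infty$, the terms with $|\alpha|\le D$ cancel in $\varphi_{g_k'}-\sum_it_{ik}\varphi_{g_i}$. This function therefore has $L^1$ norm at most $(1+m)p^{-3}$. Consequently,
\[
\int|F-F'|\le C\ell mp^{-3}+C\pi\sum_kv_k1\{n_k=\infty\}.
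\]
By \eqref{eq:nk}, \eqref{eq:c2} and $v_p=1/p$, the last term has expectation at most $C\ell mp^{-1-3\nu}=o(1/p)$. Since $\int F\ge1$, the normalized densities are within $o_P(1/p)$ in $L^1$. Their $p$-fold products are thus within $o_P(1)$ in total variation.

Averaging over $(G,u)$ shows that $\mathbb P_r$ is within $o(1)$ of the no-signal law generated with $u'$. By \eqref{eq:tvu}, that law is within $o(1)$ of $\mathbb P_\emptyset$. \qed

\subsection{Proof of Proposition \ref{prop:TP}}

We use three lemmas, which are proved in Section \ref{sec:lemmas}.

\begin{lemma}\label{lem:lasso}
Suppose that $\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\lambda_L^2$. Then, for every $j$,
\[
\kappa^2\le\hat\sigma_j^2\le1+2\kappa^2,\qquad |a_j^T(\hat\Sigma-\Sigma)a_j|\le4\kappa^4.
\]
If $i<j$ and $l(i)=l(j)$, then $|a_j^T\Sigma x|\le6\kappa^2$ for each $x\in\{e_i,b_i,b_j\}$.
\end{lemma}

\begin{lemma}\label{lem:hermite}
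For large $p$, the following hold for every Borel set $B$.
\begin{itemize}
\item[(a)] $\sup_y|Q_B(y)|\le p^{\epsilon/10}\Phi[B]^{1/2}$.
\item[(b)] If $Y\sim N(m,v)$ with $|m|\le\theta\sqrt\ell$ and $|v-1|\le\theta^2/2$, then $|E(1_B-Q_B)(Y)|\le p^{-10}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $X_1,\dots,X_n$ be random variables and let $w_0,\dots,w_n\ge0$. Suppose that $E(\sum_{i\in J}X_i)^2\le w_0+\sum_{i\in J}w_i$ for every set $J$ of consecutive indices. Then
\[
E\max_k\Big(\sum_{i\ge k}X_i\Big)^2\le C\log^2(2n)\Big(nw_0+\sum_{i=1}^nw_i\Big).
\]
\end{lemma}

By Bernstein's inequality and a union bound, the hypothesis of Lemma \ref{lem:lasso} holds with probability tending to one, uniformly in $\Sigma$, once $C_0$ is large enough. We condition on null draws for which it holds.

Given $I_1$, extend $(Z_j)_{j\in I_0}$ to a vector $\xi\sim N_p(0,\Sigma)$ by sampling the remaining coordinates from their conditional law. Then $\xi$, $\zeta$ and $I_1$ are independent. Define $U_j^0$, $Y_j^0$ and $T_j^0(t)$ by \eqref{eq:split} and \eqref{eq:TPhat} with $\xi$ in place of $Z$. By Lemma \ref{lem:lasso}, $|\Var(Y_j^0)-\hat\sigma_j^2|\le4\kappa^4$, and $U_j^0=\xi_j-Y_j^0$ has variance at most $9$.

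If $t\ge t_\epsilon$ and $|U_j|\le\ell^{1/4}$, then
\begin{equation}\label{eq:small}
\Phi[B_j(t)]\le\exp\Big\{-\frac{(t-\ell^{1/4})^2}{2\hat\sigma_j^2}\Big\}\le p^{-\epsilon/2},\qquad\text{and so}\qquad \sup_y|Q_B(y)|\le p^{-\epsilon/8}\ \text{ for }B\subset B_j(t).
\end{equation}
The same holds with $U_j^0$ in place of $U_j$. Steps 1--3 show that
\begin{equation}\label{eq:null}
\sup_{t\ge t_\epsilon}\Big|\sum_{j=1}^pT_j^0(t)\Big|\Big/\Delta(t)=o_P(1).
\end{equation}

\emph{Step 1. Variables with a small residual variance.}
Suppose that $\hat\sigma_j^2<\epsilon/10$, so that $\Var(Y_j^0)\le\epsilon/8$. The event $\{\xi_j>t_\epsilon,\ |U_j^0|\le\ell^{1/4}\}$ forces $Y_j^0>t_\epsilon-\ell^{1/4}$, and so has probability at most $p^{-7}$. The first inequality in \eqref{eq:small} and Lemma \ref{lem:hermite}(a) bound the correction term by $p^{-4}$. With probability tending to one, these variables together contribute at most $p^{-3}$ to the sum in \eqref{eq:null}.

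The other variables fall into $L$ groups according to $l(j)$. As $L$ is a constant, it suffices to treat one group $J$.

\emph{Step 2. Covariances within a group.}
For $I=(t,t']$ with $t_\epsilon\le t<t'\le\infty$, put $T_j^0(I)=T_j^0(t)-T_j^0(t')$, where $T_j^0(\infty)=0$. Since $Q_B$ is additive in $B$,
\[
T_j^0(I)=1\{|U_j^0|\le\ell^{1/4}\}\,(1_B-Q_B)(Y_j^0/\hat\sigma_j),\qquad B=(I-U_j^0)/\hat\sigma_j.
\]
By \eqref{eq:small}, $|T_j^0(I)|\le2$.

Let $i<j$ belong to $J$, and let $\mathcal F$ be the $\sigma$-field generated by $(\xi_i,U_i^0,U_j^0)$. Consider a combination $V=x_0\xi_i+x_1U_i^0+x_2U_j^0$ of variance one. The auxiliary noise alone contributes $\kappa^2(x_1^2+x_2^2)$ to this variance, so $|x_1|,|x_2|\le1/\kappa$. The triangle inequality in $L^2$ gives $|x_0|\le1+3|x_1|+3|x_2|\le7/\kappa$. By Lemma \ref{lem:lasso},
\[
|\Cov(Y_j^0,V)|\le6\kappa^2(|x_0|+|x_1|+|x_2|)+\kappa^2|x_2|\le55\kappa.
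\]
Hence $E(Y_j^0\mid\mathcal F)$ has variance at most $(55\kappa)^2$. Given $\mathcal F$, the variable $Y_j^0/\hat\sigma_j$ is therefore $N(m,v)$, where $m$ is a centered Gaussian variable and
\[
\Var(m)\le\frac{10(55\kappa)^2}{\epsilon}\le\frac{\theta^2}{60},\qquad |v-1|\le\frac{\theta^2}{60}+\frac{40\kappa^4}{\epsilon}\le\frac{\theta^2}2.
\]
In particular, $P(|m|>\theta\sqrt\ell)\le2p^{-30}$. Both $T_i^0(I)$ and $U_j^0$, and hence the set $B$, are determined by $\mathcal F$. Lemma \ref{lem:hermite}(b) now yields
\begin{equation}\label{eq:offdiag}
|E\,T_i^0(I)T_j^0(I)|\le2E\big|E(T_j^0(I)\mid\mathcal F)\big|\le2(p^{-10}+4p^{-30})\le p^{-9}.
\end{equation}

For the diagonal terms, Lemma \ref{lem:hermite}(a) gives $E\,T_j^0(I)^2\le w_j(I)$, where
\[
w_j(I)=2\Phi[I]+2p^{\epsilon/5}E\big(1\{|U_j^0|\le\ell^{1/4}\}\,\Phi[(I-U_j^0)/\hat\sigma_j]\big)
\]
is a measure in $I$. By \eqref{eq:small} and $\hat\sigma_j^2\le1+\epsilon/10$, we have $w_j((t,\infty))\le p^{\epsilon/3}e^{-t^2/2}$ for $t_\epsilon\le t\le\sqrt{2\ell}$. Together with \eqref{eq:offdiag}, the sum $S(I)=\sum_{j\in J}T_j^0(I)$ satisfies
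\begin{equation}\label{eq:second}
E\,S(I)^2\le p^{-7}+\sum_{j\in J}w_j(I).
\end{equation}

\emph{Step 3. Uniformity in the threshold.}
Write $S(t)=S((t,\infty))$ and fix $t_0\in[t_\epsilon,\sqrt{2\ell}]$. Cut $(t_0,4\sqrt\ell]$ into $p^3$ cells of equal length, and add the cell $(4\sqrt\ell,\infty)$. If $I$ lies in one cell and $|U_j^0|\le\ell^{1/4}$, then $\Phi[(I-U_j^0)/\hat\sigma_j]\le C\sqrt\ell\,p^{-3}$. By Lemma \ref{lem:hermite}(a), the correction terms in $S(I)$ then total at most $1$ in absolute value, so $S(I)\ge-1$. For $t$ in a cell $(t_1,t_2]$ this gives
\[
S(t_2)-1\le S(t)\le S(t_1)+1.
\]
Applying Lemma \ref{lem:chain} to the cells and using \eqref{eq:second}, we obtain
\[
E\sup_{t\ge t_0}S(t)^2\le C\ell^2(1+p^{1+\epsilon/3}e^{-t_0^2/2})\le C\ell^2p^{-\epsilon}\Delta(t_0)^2.
\]
Let $t_0^2$ run through those of $t_\epsilon^2,t_\epsilon^2+1,\dots$ that do not exceed $2\ell$. For any $t\ge t_\epsilon$, the largest such $t_0\le t$ has $\Delta(t_0)\le3\Delta(t)$. Thus $E\sup_{t\ge t_\epsilon}S(t)^2/\Delta(t)^2\le C\ell^3p^{-\epsilon}\to0$, which proves \eqref{eq:null}.

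\emph{Step 4. The effect of the signals.}
Let $\mathcal C$ be the set of $j$ for which $\{j\}\cup\mathrm{supp}(b_j)$ meets $I_1$. It is independent of $(\xi,\zeta)$, and $P(j\in\mathcal C)\le(N+1)\pi$. For $j\notin\mathcal C$ we have $T_j=T_j^0$. For $j\in\mathcal C$ and $t\ge t_\epsilon$, \eqref{eq:small} gives
\[
|T_j(t)-T_j^0(t)-1\{j\in I_1,Z_j>t\}|\le2\cdot1\{\xi_j>t_\epsilon\}+2p^{-\epsilon/8}+1\{j\in I_1,|U_j|>\ell^{1/4}\}.
\]
We have $U_j=U_j^0$ unless $\mathrm{supp}(b_j)$ meets $I_1$, and $j\notin\mathrm{supp}(b_j)$. By Chebyshev's inequality, the last event therefore has probability at most $\pi(N\pi+9\ell^{-1/2})$. Summing over $j$,
\[
E\sup_{t\ge t_\epsilon}\Big|\widehat\TP(t)-\TP(t)-\sum_{j=1}^pT_j^0(t)\Big|\le p\pi\big\{4(N+1)p^{-\epsilon/8}+N\pi+9\ell^{-1/2}\big\}=o(p\pi).
\]
This bound and \eqref{eq:null} prove the proposition. \qed

\subsection{Proofs of Lemmas \ref{lem:lasso}--\ref{lem:chain}}\label{sec:lemmas}

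\begin{proof}[Proof of Lemma \ref{lem:lasso}]
Fix $j$, and let $M_l$ be the minimum of \eqref{eq:lasso} for $l=1,\dots,L+1$. Comparison with $b=0$ gives $0\le M_l\le\hat\Sigma_{jj}/2\le1$. It also gives $a_j^T\hat\Sigma a_j\le\hat\Sigma_{jj}\le1+\kappa^2$, which proves the bounds on $\hat\sigma_j^2$.

Using $b_j^{(l)}$ as a candidate at the penalty $\lambda_{l+1}=\lambda_l/2$, we get $M_{l+1}\le M_l-\lambda_l\|b_j^{(l)}\|_1/2$. Hence $\sum_{l\le L}\lambda_l\|b_j^{(l)}\|_1\le2$. The smallest term is at most $2/L\le\kappa^2$. With $\lambda=\lambda_{l(j)}$, it follows that
\[
\|b_j\|_1\le\kappa^2/\lambda,\qquad \|a_j\|_1\le2\kappa^2/\lambda.
\]
Therefore $|a_j^T(\hat\Sigma-\Sigma)a_j|\le\lambda_L^2\|a_j\|_1^2\le4\kappa^4$.

The optimality conditions for \eqref{eq:lasso} give $|(\hat\Sigma a_j)_k|\le\lambda$ for $k<j$. Thus $|(\Sigma a_j)_k|\le\lambda+\lambda_L^2\|a_j\|_1\le3\lambda$ for $k<j$. If $i<j$ and $l(i)=l(j)$, each of $e_i,b_i,b_j$ is supported on $\{1,\dots,j-1\}$ and has $\ell_1$ norm at most $2\kappa^2/\lambda$. The last claim follows.
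\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hermite}]
Norms and inner products are those of $L^2(\phi)$. Let $P_B$ be the projection of $1_B$ on the polynomials of degree at most $K$, so that $\|P_B\|^2\le\Phi[B]$. By Mehler's formula,
\[
\sum_{n\le K}H_n(y)^2\le\omega^{-K}\sum_{n\ge0}\omega^nH_n(y)^2=\frac{\omega^{-K}}{\sqrt{1-\omega^2}}\exp\Big\{\frac{\omega y^2}{1+\omega}\Big\}.
\]
For $|y|\le20\sqrt\ell$ this is at most $Cp^{\omega\log(1/\omega)+400\omega}\le p^{\epsilon/5}$. The Cauchy--Schwarz inequality gives (a).

For (b), let $R_{m,v}$ be the density of $N(m,v)$ relative to $N(0,1)$. Completing the square shows that, for $0<v<2$,
\[
\|R_{m,v}\|^2=\{v(2-v)\}^{-1/2}e^{m^2/(2-v)},
\]
and that $R_{m,v}^2\phi/\|R_{m,v}\|^2$ is the normal density with mean $2m/(2-v)$ and variance $v/(2-v)$. Whenever $|m|\le\sqrt\ell$ and $|v-1|\le1/2$, we therefore have
\[
\|R_{m,v}\|\le2p,\qquad \|R_{m,v}1\{|y|>20\sqrt\ell\}\|\le2p\,(2e^{-256\ell/6})^{1/2}\le3p^{-20}.
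\]
The Hermite coefficients of $R_{m,v}$ have generating function
\[
\sum_{n\ge0}\langle R_{m,v},H_n\rangle\frac{z^n}{\sqrt{n!}}=e^{zm+z^2(v-1)/2}.
\]
So the $n$th coefficient is $\theta^n$ times that of $R_{m/\theta,\,1+(v-1)/\theta^2}$. Under the hypotheses of (b), the latter function has norm at most $2p$. Since $1_B-P_B$ has norm at most $1$ and only has components of degree above $K$,
\[
|E(1_B-Q_B)(Y)|\le|\langle1_B-P_B,R_{m,v}\rangle|+|\langle P_B,R_{m,v}1\{|y|>20\sqrt\ell\}\rangle|\le2p\,\theta^K+3p^{-20}.
\]
Finally, $\theta^K\le p^{-12}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
This is the Rademacher--Menshov argument. Pad the sequence with zeros to length $2^h<2n$. Every tail sum is a sum of dyadic block sums, with at most one block from each of the $h+1$ levels. Its square is thus at most $h+1$ times the sum of the squares of all the block sums. Each level contributes at most $2nw_0+\sum_{i\ge1}w_i$ in expectation.
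\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}

Choose $r'$ with $\max\{\epsilon,2\gamma-1+2\epsilon\}<r'<r$, and put $t_*=\sqrt{2r'\ell}$. Markov's inequality gives $\TP(t_*)/s\to1$ in probability. Moreover,
\[
\Delta(t_*)=p^\epsilon+p^{\epsilon+(1-r')/2}=o(p\pi).
\]
By Proposition \ref{prop:TP}, $\TP(t_*)-2\Delta(t_*)-o_P(s)\le\hat s\le s+o_P(s)$. Since $\Delta$ is decreasing, we obtain
\begin{equation}\label{eq:enough}
\hat s=s+o_P(s),\qquad \sup_{t\ge t_*}|\widehat\TP(t)-\TP(t)|=o_P(s).
\end{equation}

With probability tending to one, the set defining $\hat t$ thus contains $t_*$ and is bounded above. Every $t>\hat t$ lies outside it, so $\TP(t)\le(1-\beta+o_P(1))s$ uniformly over such $t$. By right continuity, $\FNP(\hat t)\ge\beta-o_P(1)$. The set also contains points of $[t_*,\hat t]$ arbitrarily close to $\hat t$, and at these points $\TP(t)\ge(1-\beta-o_P(1))s$. Hence $\FNP(\hat t-)\le\beta+o_P(1)$. \qed

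\subsection{Proof of Theorem \ref{thm:main}}

Part (b) follows from Theorem \ref{thm:lower}(i) and from Theorem \ref{thm:upper} with $\epsilon$ small enough. Note that $0<r<r_\eta(\gamma)$ forces $\gamma>\eta/2$.

For (a), choose $r'$ with $\max\{0,r_\eta(\gamma)\}<r'<r$, and put $t_*=\sqrt{2r'\ell}$. Use the threshold in \eqref{eq:rule} with $t_*$ in place of $t_\epsilon$, with $\hat s=p\pi$, and with $\widehat\TP(t)=\sum_j1\{Z_j>t\}-p\bar\Phi(t)$. By the argument in Section \ref{sec:proofupper}, it suffices to verify \eqref{eq:enough}. Here $\widehat\TP(t)-\TP(t)=\FP(t)-p\bar\Phi(t)$.

If $r'>\gamma$, the supremum in \eqref{eq:enough} has expectation at most $2p\bar\Phi(t_*)=o(p\pi)$. Otherwise $r'>2\gamma-\eta$. Condition on $I_1$. For $i,j\in I_0$ and an interval $I$, the Hermite expansion gives
\[
|\Cov(1\{Z_i\in I\},1\{Z_j\in I\})|\le|\Sigma_{ij}|\,\Phi[I].
\]
Cut $(t_*,\infty)$ into $p$ cells of equal Gaussian measure. Lemma \ref{lem:chain} and the monotonicity of $\FP$ give
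\[
E\sup_{t\ge t_*}\{\FP(t)-|I_0|\bar\Phi(t)\}^2\le C(\ell^2p^{2-\eta-r'}+1)=o(p^2\pi^2).
\]
The remaining term $s\bar\Phi(t)$ is $o(s)$, so \eqref{eq:enough} holds.

For (c), take $\bar r\in(r,2\gamma-1)$ and $\tau\in(0,1)$ with $r'=\bar r/(1-\tau^2)<2\gamma-1$. Let $\Sigma=I_p$, so that the null draws carry no information. With $g_0,\xi_1,\dots,\xi_p$ i.i.d.\ $N(0,1)$ and $r_i\in[r,\bar r]$, put $b=\sqrt{2r_i\ell}+\sqrt{1-\tau^2}\,g_0$. Set $Z_j=\xi_j$ on $I_0$ and $Z_j=b+\tau\xi_j$ on $I_1$. This law belongs to $\cP(\gamma,\eta,r)$.

Given $g_0$, the $Z_j$ are i.i.d.\ with law $(1-\pi)N(0,1)+\pi N(b,\tau^2)$. By \eqref{eq:Lambda}, the chi-squared divergence of this law from $N(0,1)$ is at most $\pi^2\Lambda$. For $|g_0|\le\ell^{1/4}$ this is at most $p^{-2\gamma+r'+o(1)}=o(1/p)$. The law of $Z$ is therefore within $o(1)$ of $N_p(0,I_p)$ in total variation, for each $r_i$. The concluding argument of Section \ref{sec:prooflower} completes the proof. \qed

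\begin{thebibliography}{99}

\bibitem[Awerbuch and Kleinberg(2008)]{AK}
Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. {\em Journal of Computer and System Sciences} 74, 97--114.

\bibitem[Bai and Jeng(2025)]{BJ}
Bai, J. and X. J. Jeng (2025). Enhancing signal proportion estimation through leveraging arbitrary covariance structures. arXiv:2507.11922.

\bibitem[Cai et al.(2007)]{CJL}
Cai, T. T., J. Jin, and M. G. Low (2007). Estimation and confidence sets for sparse normal mixtures. {\em Annals of Statistics} 35, 2421--2449.

\bibitem[Cai and Low(2011)]{CL}
Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\em Annals of Statistics} 39, 1012--1041.

\bibitem[Donoho and Jin(2004)]{DJ}
Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\em Annals of Statistics} 32, 962--994.

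\bibitem[Efron(2007)]{Efron}
Efron, B. (2007). Correlation and large-scale simultaneous significance testing. {\em Journal of the American Statistical Association} 102, 93--103.

\bibitem[Fan and Han(2017)]{FH}
Fan, J. and X. Han (2017). Estimation of the false discovery proportion with unknown dependence. {\em Journal of the Royal Statistical Society, Series B} 79, 1143--1164.

\bibitem[G\"artner and Welzl(2001)]{GW}
G\"artner, B. and E. Welzl (2001). A simple sampling lemma: analysis and applications in geometric optimization. {\em Discrete and Computational Geometry} 25, 569--590.

\bibitem[Hall and Jin(2010)]{HJ}
Hall, P. and J. Jin (2010). Innovated higher criticism for detecting sparse signals in correlated noise. {\em Annals of Statistics} 38, 1686--1732.

\bibitem[Huang et al.(2006)]{HLPL}
Huang, J. Z., N. Liu, M. Pourahmadi, and L. Liu (2006). Covariance matrix selection and estimation via penalised normal likelihood. {\em Biometrika} 93, 85--98.

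\bibitem[Jeng(2023)]{Jeng}
Jeng, X. J. (2023). Estimating the proportion of signal variables under arbitrary covariance dependence. {\em Electronic Journal of Statistics} 17, 950--979.

\bibitem[Jeng and Hu(2020)]{JH}
Jeng, X. J. and Y. Hu (2020). Weak signal inclusion under sparsity and dependence. arXiv:2006.15667.

\bibitem[Jeng et al.(2024)]{JHSL}
Jeng, X. J., Y. Hu, Q. Sun, and Y. Li (2024). Weak signal inclusion under dependence and applications in genome-wide association study. {\em Annals of Applied Statistics} 18, 841--857.

\bibitem[Kotekal and Gao(2021)]{KG}
Kotekal, S. and C. Gao (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

\bibitem[Laurent and Massart(2000)]{LM}
Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. {\em Annals of Statistics} 28, 1302--1338.

\bibitem[Lov\'asz and Szegedy(2007)]{LS}
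Lov\'asz, L. and B. Szegedy (2007). Szemer\'edi's lemma for the analyst. {\em Geometric and Functional Analysis} 17, 252--270.

\bibitem[Mary and Roquain(2021)]{MaR}
Mary, D. and E. Roquain (2021). Semi-supervised multiple testing. arXiv:2106.13501.

\bibitem[Meinshausen and Rice(2006)]{MR}
Meinshausen, N. and J. Rice (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. {\em Annals of Statistics} 34, 373--393.

\bibitem[Schwartzman(2010)]{Sch}
Schwartzman, A. (2010). Comment on ``Correlated $z$-values and the accuracy of large-scale statistical estimates''. {\em Journal of the American Statistical Association} 105, 1059--1063.

\bibitem[Sun and Stephens(2018)]{SS}
Sun, L. and M. Stephens (2018). Solving the empirical Bayes normal means problem with correlated noise. arXiv:1812.07488.

\bibitem[Tibshirani(2013)]{Tib}
Tibshirani, R. J. (2013). The lasso problem and uniqueness. {\em Electronic Journal of Statistics} 7, 1456--1490.

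\bibitem[Wu and Yang(2020)]{WY}
Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\em Annals of Statistics} 48, 1981--2007.

\end{thebibliography}

\end{document}
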